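# The Storage Capacity Region of Distributed Associative Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear associative memory (AM) with $d$-dimensional keys can store about $2d$ random associations when they are all available in one place. This work determines how many it can store when the associations are spread over a network whose messages are too short to carry the keys. For every directed, time-varying network, an explicit recursion gives the capacity region up to a constant factor. The region is attained with $O(d\ln d)$ bits of communication, and no protocol with $d^{2-\delta}$ bits does better by more than a constant. For equal loads, the topology defines an integer $r$ and a directed graph. If this graph has a cycle, the capacity per source is $(1+o(1))\,d/(2\lambda\ln^{(r)}d)$, where $\lambda$ is its spectral radius. Otherwise the capacity is of higher order, with a fractional power of $\ln^{(r)}d$ set by its longest path.

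## 1. Introduction

An *associative memory* (AM) returns a stored value when presented with its key, as the state of a linear attention layer does [3]. Its basic figure of merit is the *capacity*, the number of associations that it can recall without error. For a single agent, sharp capacities are known in classical models [4, 5, 6] and have recently been studied for factual recall [7, 8].

Wang, Zecchin and Simeone [1, 2] introduced *distributed associative memory* (DAM), in which each agent should recall the past data of selected agents while exchanging only memories and gradients. Their guarantees bound the regret, which tests the memory on each association as it arrives. They leave open whether the final memory recalls the associations, and how many a given network can store.

The closest lower bound that we know is due to Dagan, Kur and Shamir [10]. They show that finding a linear separator needs $\Omega(d^2)$ bits of one-way communication on a specially constructed distribution. Other work treats worst-case distributed learning [9], or rules out full capacity for a class of single-pass rules [11]. These results do not give the capacity of a network for random associations.

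The main contributions are as follows:

- We formulate the capacity problem for DAM over arbitrary directed and time-varying connectivity (Sec. 2).
- We give a protocol, *DAM via write and repair* (DAM-WR), and a matching converse for all protocols. Together they determine the capacity region of every network up to a constant factor (Theorem 2).
- For equal loads we obtain closed forms, including the exact leading constant whenever a graph derived from the network has a cycle (Theorem 3). Table 1 lists examples.

**Table 1.** Capacity per source after $\tau$ rounds (Sec. 5). Here $L_1=\ln d$ and $L_{j+1}=\ln L_j$.

| Network | Rounds | Capacity |
|---|---|---|
| Complete graph, $N\ge3$ | $\tau=1$ | $(1+o(1))\,d/(2(N-2)L_1)$ |
| Complete graph, $N\ge3$ | $\tau\ge2$ | $(1+o(1))\,d/(2(N-1)L_\tau)$ |
| Two agents | $\tau\ge1$ | $\Theta(d/\sqrt{L_\tau})$ |
| Directed path | $\tau\ge N-1$ | $\Theta(d/L_1^{1-1/N})$ |
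| Triangle with a pendant source | $\tau=3$ | $\Theta(d/\sqrt{L_1L_2})$ |

Several ingredients have precedents. Repairing small margins with unused coordinates is an idea of Kim and Roche [12]. The converse is a form of round elimination [14], which also yields iterated logarithms for set disjointness [15]. Its counting step resembles the argument of Marsden et al. [13] that a short message cannot reveal many independent vectors nearly orthogonal to a random matrix. The spectral radius enters as it does in power control [16].

## 2. Problem Setting

There are $N$ agents and a logical weight matrix $\mathbf W$, as in [1]. Fix an agent $n$, the *reader*. Its *sources* are the agents in $\mathcal W_n=\{m:w_{n,m}>0\}$, and we assume $K=|\mathcal W_n|\ge2$. The reader may itself be a source.

Source $m$ holds $T_m=\alpha_md$ associations $(\mathbf k,\mathbf v)$, where the *loads* satisfy
$$d^{-o(1)}\le\alpha_m\le2. \tag{1}$$
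Keys are $\mathcal N(0,\mathbf I_d)$, values are uniform on $\{\pm1\}^{d_v}$, and all are independent.

The agents communicate for $\tau$ rounds. In round $t$ they use the edges of a known directed graph $\mathcal G_t$. Messages are bit strings of predetermined lengths, with at most $s$ bits in total. They may be arbitrary functions of the sender's data, its received messages and shared randomness. Local storage and computation are unlimited.

The reader then outputs a memory $\mathbf X\in\mathbb R^{d_v\times d}$. The protocol *succeeds* if $\operatorname{sign}(\mathbf X\mathbf k)=\mathbf v$ for every association of every source.

We fix the network, $\tau$ and $d_v$, and let $d\to\infty$. Constants may depend on the fixed quantities, and w.h.p. means with probability $1-o(1)$. Protocols for different readers can run in parallel, so the capacity region for $\mathbf W$ is the intersection of the regions of the readers.

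The rows of $\mathbf X$ can be built separately, and a converse for one row applies to the whole matrix. We therefore take $d_v=1$. Let $\mathbf A_m\in\mathbb R^{T_m\times d}$ have the signed keys $v\mathbf k^\top$ of source $m$ as its rows. These are independent standard Gaussian matrices. A memory $\mathbf x$ succeeds exactly when its *margins* $\mathbf A_m\mathbf x$ are positive for all sources $m$.

The *view* $(a,t)$ is what agent $a$ knows after $t$ rounds. Write $\preceq$ for the order generated by $(a,t-1)\preceq(a,t)$, and by $(m,t-1)\preceq(a,t)$ for each edge $m\to a$ of $\mathcal G_t$. For a view $u$:

- $u[m]$ is the latest view of source $m$ with $u[m]\preceq u$. If there is none, $u$ is *blind* to $m$.
- $\mathcal B(u)$ is the set of sources to which $u$ is blind.
- $\mathcal H(u)$ is the set of remaining sources, excluding the owner of $u$.

The reader's final view is $u^*=(n,\tau)$.

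## 3. Preliminaries

Two conventional solutions serve as benchmarks.

### 3.1 Full-Information DAM

If the reader receives all keys, it can find a memory by linear programming whenever one exists.

**Theorem 1** (Cover [4]). *A successful memory for $P=\sum_mT_m$ associations exists with probability $2^{1-P}\sum_{j<d}\binom{P-1}{j}$. The threshold is therefore $\sum_m\alpha_m=2$.*

Sending the keys takes about $d^2$ numbers, whereas the memory has only $d$ entries.

### 3.2 Consensus DAM

With the linear attention loss $-\langle\mathbf X\mathbf k,\mathbf v\rangle$ and uniform weights, the optimum over a Frobenius ball is proportional to the Hebbian sum $\sum\mathbf v\mathbf k^\top$. Each margin then has a signal of about $d$ and cross-talk of variance about $Pd$. The classical calculation [6] gives error-free recall for $P\le(1-\eta)d/(2\ln d)$, for any fixed $\eta>0$.

## 4. Proposed Method

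### 4.1 Protocol

In DAM-WR, each source first writes its own associations with a prescribed margin. It then repairs only those margins that the writes of other sources push below a decreasing level.

Source $m$ has a *power* $p_m$ and levels
$$\sqrt{p_m}=\kappa_{m,0}>\kappa_{m,1}>\dots>\kappa_{m,\tau+1}=0 .$$
The *gap* at its view $u=(m,t)$ is $g(u)=\kappa_{m,t}-\kappa_{m,t+1}$.

For a small constant $\zeta$, reserve a separate block of $d_1=\lfloor\zeta d/(K\tau)\rfloor$ coordinates for each source $m$ and each round $t\ge1$. The remaining coordinates form a common block, used by all sources at $t=0$. Let $\mathbf G_{m,t}$ consist of the columns of $\mathbf A_m$ in the block that $m$ uses at time $t$, and let $\mathbf G_{m,t}^\dagger$ be its pseudoinverse.

> **Algorithm 1: DAM-WR (at source $m$)**
>
> For $t=0,1,\dots,\tau$:
> 1. Let $\mathbf x$ be the sum of all writes known so far.
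> 2. Compute the deficit $\mathbf b_{m,t}=(\kappa_{m,t}\mathbf 1-\mathbf A_m\mathbf x)_+$.
> 3. Create the write $\mathbf y_{m,t}=\mathbf G_{m,t}^\dagger\mathbf b_{m,t}$, supported on the block for $(m,t)$.
>
> In each round, every agent forwards all writes that it knows. The reader outputs the sum of the writes known at $u^*$.

Writes with $t\ge1$ are called *repairs*. Entries of writes are clipped to $[-d,d]$ and rounded toward zero to multiples of $d^{-3}$. The protocol thus sends $O(d\ln d)$ bits.

### 4.2 Capacity Analysis

For $p>0$ and $e\ge0$, define
$$D(p,e)=\begin{cases}e\exp(-p/(2e)),&p<2e\ln d,\\ 0,&p\ge 2e\ln d.\end{cases}$$
This measures the mean squared deficit left when Gaussian cross-talk of variance $e$ hits a margin $\sqrt p$. The function $D$ is nondecreasing in $e$, homogeneous of degree one in $(p,e)$, and at most $e$.

Given loads and powers, define the *cross-talk* at each view, in order of time, by
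$$e(u)=\sum_{m\in\mathcal B(u)}\alpha_mp_m+\sum_{m\in\mathcal H(u)}\alpha_mD\big(p_m,e(u[m])\big). \tag{2}$$
A source from which $u$ has not heard contributes its whole write. Any other source contributes only its later repairs.

Call the load vector $\boldsymbol\alpha$ *feasible* if there are powers with
$$p_m\ge1\ \text{ for all }m,\qquad \sum_m\alpha_mp_m\le1,\qquad e(u^*)=0. \tag{3}$$

**Theorem 2** (Capacity region). *For every network and every $\delta\in(0,1)$ there is a constant $C$ such that, for all loads satisfying (1):*

*(a) If $C\boldsymbol\alpha$ is feasible, DAM-WR succeeds w.h.p.*

*(b) If $\boldsymbol\alpha/C$ is not feasible, every protocol with $s\le d^{2-\delta}$ fails w.h.p.*

*Proof.* See Appendix A.

For equal loads, the answer can be read from the topology. Assume that $u^*$ is blind to no source, since otherwise no load is feasible. Put $\mathcal U_0=\{u^*\}$ and
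$$\mathcal U_j=\{u[m]:u\in\mathcal U_{j-1},\ m\in\mathcal W_n\}.$$
The *depth* $r$ is the first $j$ for which some view in $\mathcal U_j$ is blind to a source. Since $K\ge2$, the earliest time in $\mathcal U_j$ decreases with each step, so $1\le r\le\tau$.

Let $u_m^j$ be the earliest view of $m$ in $\mathcal U_j$. The *blindness graph* has an edge $m\to m'$ whenever $u_m^r$ is blind to $m'$. Let $\mathbf B$ be its adjacency matrix and $\lambda$ the spectral radius of $\mathbf B$.

**Theorem 3** (Equal loads). *Let $\alpha_m=\alpha$ for all $m$, and fix $\delta,\eta\in(0,1)$.*

*(a) Suppose the blindness graph has a cycle. Then DAM-WR succeeds w.h.p. if*
$$\alpha\le\frac{1-\eta}{2\lambda L_r}.$$
*If $\alpha\ge(1+\eta)/(2\lambda L_r)$, every protocol fails w.h.p., provided that $s\le d^{2-\delta}$ when $r\ge2$, and $s\le d^{1+o(1)}$ when $r=1$.*

*(b) Suppose the blindness graph is acyclic and its longest path has $q$ edges. There are constants $c,C>0$ such that DAM-WR succeeds w.h.p. if*
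$$\alpha^{q+1}\le\frac{c}{L_r^{\,q}\,L_{r+1}},$$
*and every protocol with $s\le d^{2-\delta}$ fails w.h.p. if $\alpha^{q+1}\ge C/L_r^{\,q}$. If the graph has only one sink, the factor $L_{r+1}$ can be dropped.*

*Proof.* See Appendix B.

The depth selects the iterated logarithm, and the blindness graph selects its exponent or coefficient. Both ends of the range in (b) occur, as shown next. For any particular network, Theorem 2 determines the order within that range.

## 5. Examples

**Complete graphs.** Let all $N$ agents be sources. Then $r=\tau$.

- For $N\ge3$ and $\tau\ge2$, every $u_m^r$ has time $0$, so $\lambda=N-1$.
- For $N\ge3$ and $\tau=1$, the reader is a sink, so $\lambda=N-2$.
- For $N=2$, the blindness graph is a single edge, and the capacity is $\Theta(d/\sqrt{L_\tau})$.

A third source therefore changes the order of the capacity.

**Directed path with unequal loads.** Let the sources be $1\to2\to\dots\to K=n$, with $\tau\ge K-1$. Put $S_m=\sum_{i\ge m}\alpha_ip_i$. The view $u^*[m]$ is blind to all $i>m$, and $u^*[m][i]=u^*[i]$ for $i<m$. Hence $e(u^*)=0$ exactly when $p_m\ge2L_1S_{m+1}$ for all $m$.

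The smallest admissible powers are $p_m=\max\{1,2L_1S_{m+1}\}$. They give
$$1+\alpha_mL_1\le\frac{1+2L_1S_m}{1+2L_1S_{m+1}}\le1+2\alpha_mL_1 .$$
Feasibility means $S_1\le1$. By Theorem 2, the capacity region is
$$\prod_{m=1}^K(1+\alpha_m\ln d)\le\Theta(\ln d).$$

**Triangle with a pendant source.** Let sources $2$ and $3$ form an undirected triangle with a relay. Attach source $1$ to the relay, and take $n=2$ and $\tau=3$. Then $r=1$, and the blindness graph has the edges $1\to2$ and $1\to3$. Theorem 3 gives an achievable load of order $1/\sqrt{L_1L_2}$.

To see that this is tight, suppose that a common load with $\alpha^2L_1L_2\ge2$ is feasible. Scale the powers up so that $\alpha(p_1+p_2+p_3)=1$. The view $(1,1)$ is blind to $2$ and $3$. The latest view of source $2$ reaching $(3,2)$ is $(2,1)$, which is blind to $1$. Therefore
$$p_1\ge2L_1\alpha(p_2+p_3),\qquad p_3\ge2L_1\alpha D(p_2,\alpha p_1).$$
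The first inequality gives $p_2+p_3\le L_2/4$ and $\alpha p_1\ge1/2$. The second then gives $p_3\ge\alpha L_1^{3/4}\gg L_2$, a contradiction. By Theorem 2, the capacity is $\Theta(d/\sqrt{L_1L_2})$.

## 6. Conclusion

We have determined the capacity region of DAM on every fixed network up to a constant factor. For equal loads and a cyclic blindness graph, we have also determined the leading constant. With two or more equally loaded sources and $d^{2-\delta}$ bits, no fixed number of rounds reaches a constant fraction of the centralized capacity.

The results concern Gaussian keys, a linear read-out and a fixed value dimension. Exact constants for general loads and for acyclic blindness graphs remain open, as do networks that grow with $d$ and non-linear memories.

## References

[1] B. Wang, M. Zecchin, O. Simeone, "Distributed associative memory via online convex optimization," arXiv:2509.22321, 2025.

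[2] B. Wang, M. Zecchin, O. Simeone, "Distributed dynamic associative memory via online convex optimization," arXiv:2511.23347, 2025.

[3] I. Schlag, K. Irie, J. Schmidhuber, "Linear transformers are secretly fast weight programmers," ICML, 2021.

[4] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," IEEE Trans. Electronic Computers, 1965.

[5] E. Gardner, "The space of interactions in neural network models," J. Phys. A, 1988.

[6] R. McEliece, E. Posner, E. Rodemich, S. Venkatesh, "The capacity of the Hopfield associative memory," IEEE Trans. Information Theory, 1987.

[7] N. Barnfield, J. Kim, E. Nichani, J. D. Lee, Y. M. Lu, "Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning," arXiv:2605.05189, 2026.

[8] A. Giorlandino, S. Goldt, A. Maillard, "Factual recall in linear associative memories: Sharp asymptotics and mechanistic insights," arXiv:2605.10795, 2026.

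[9] M.-F. Balcan, A. Blum, S. Fine, Y. Mansour, "Distributed learning, communication complexity and privacy," COLT, 2012.

[10] Y. Dagan, G. Kur, O. Shamir, "Space lower bounds for linear prediction in the streaming model," COLT, 2019.

[11] R. Liu, B. He, N. Tahir, G. E. Katz, "On the feasibility of single-pass full-capacity learning in linear threshold neurons with binary input vectors," ICML, 2024.

[12] J. H. Kim, J. R. Roche, "Covering cubes by random half cubes, with applications to binary neural networks," J. Computer and System Sciences, 1998.

[13] A. Marsden, V. Sharan, A. Sidford, G. Valiant, "Efficient convex optimization requires superlinear memory," COLT, 2022.

[14] P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson, "On data structures and asymmetric communication complexity," J. Computer and System Sciences, 1998.

[15] M. Sağlam, G. Tardos, "On the communication complexity of sparse set disjointness and exists-equal problems," FOCS, 2013.

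[16] J. Zander, "Performance of optimum transmitter power control in cellular radio systems," IEEE Trans. Vehicular Technology, 1992.

[17] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027, 2010.

## Appendix A. Proof of Theorem 2

We use the Chernoff bound and three standard facts [17].

- The singular values of an $a\times b$ standard Gaussian matrix with $a\le b$ lie within $\sqrt a+t$ of $\sqrt b$, except with probability $2e^{-t^2/2}$. In particular, $\|\mathbf A_m\|\le3\sqrt d$ w.h.p.
- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- The unit ball and the unit sphere of a $k$-dimensional space have $(1/d)$-nets of size at most $(3d)^k$.

### A.1 Analysis of DAM-WR

**Lemma 1.** *Fix $\zeta\in(0,1)$. Let $\boldsymbol\xi\sim\mathcal N(0,\sigma^2\mathbf I_T)$, with $T/d$ as in (1). Uniformly in $\sigma\ge0$ and $g>0$, w.h.p.*
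$$\|(-g\mathbf 1-\boldsymbol\xi)_+\|^2\le4T\,D\big((1-\zeta)g^2,\sigma^2\big).$$

*Proof.* Put $z=g/\sigma$. If $(1-\zeta)z^2\ge2\ln d$, the left side is zero except with probability $Te^{-z^2/2}=o(1)$.

Otherwise, use that its mean is at most $T\sigma^2e^{-z^2/2}$. For $z^2>\ln d$, Markov's inequality bounds the failure probability by $d^{-\zeta/2}$. For $z^2\le\ln d$, concentration bounds the norm w.h.p. by $\sigma(\sqrt Te^{-z^2/4}+\ln d)\le2\sigma\sqrt Te^{-z^2/4}$. ∎

**Proposition 1.** *For each $\eta\in(0,1]$ there are constants $\zeta$ and $C_0$ with the following property. Suppose that $p_m\ge1$, $\sum_m\alpha_mp_m\le1$, $\sum_m\alpha_m\le1/C_0$, and all gaps exceed a positive constant. Then w.h.p. there are numbers $f(u),R(u)\in[0,4]$ for the views of the sources such that $R(m,t)$ is nonincreasing in $t$ and*
$$f(u)\le\sum_{m\in\mathcal B(u)}\alpha_m\big((1+\eta)p_m+C_0\big)+C_0\sum_{m\in\mathcal H(u)}\alpha_mR(u[m]), \tag{A-1}$$
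$$R(u)\le D\big(g(u)^2,f(u)\big). \tag{A-2}$$
*On this event, DAM-WR succeeds if $\mathcal B(u^*)=\emptyset$ and $g(u)^2\ge2f(u)\ln d$ at $u=u^*[m]$ for every source $m\ne n$.*

*Proof.* Choose $\zeta$ so that $(1-2\zeta)^{-6}=1+\eta$.

*Norms of the writes.* For $C_0$ large, w.h.p. the smallest singular value of $\mathbf G_{m,0}$ is at least $(1-2\zeta)\sqrt d$, and that of $\mathbf G_{m,t}$ is at least $\sqrt{d_1}/3$ for $t\ge1$. Thus
$$\|\mathbf y_{m,0}\|^2\le(1-2\zeta)^{-2}\alpha_mp_m,\qquad \|\mathbf y_{m,t}\|^2\le9\|\mathbf b_{m,t}\|^2/d_1\quad(t\ge1). \tag{A-3}$$
Since $\|\mathbf b_{m,t}\|\le\sqrt d+3\sqrt d\,\|\mathbf x\|$, induction on $t$ shows that all writes have norm $O(1)$. So no clipping occurs, and rounding changes each margin by $O(d^{-2})$. Up to this error, the write $\mathbf y_{m,t}$ adds $\mathbf b_{m,t}\ge0$ to the margins of $m$.

Before rounding, the initial writes are independent and rotation invariant in the common block. Their pairwise cosines are therefore $o(1)$ w.h.p. Hence, for every set $I$ of sources,
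$$\Big\|\sum_{m\in I}\mathbf y_{m,0}\Big\|^2\le(1-2\zeta)^{-3}\sum_{m\in I}\alpha_mp_m. \tag{A-4}$$

*Deficits.* Fix a view $u=(m,t_0)$ and put $g=g(u)$. Let $P(u)$ be the sum of the squared norms of all repairs by other sources that are not known at $u$. Define
$$f(u)=(1+\eta)\sum_{m'\in\mathcal B(u)}\alpha_{m'}p_{m'}+C_1P(u),\qquad C_1=2(K\tau/\zeta)^2 .$$

Fix $t>t_0$, and consider the writes of other sources that $m$ learns during rounds $t_0+1,\dots,t$. Let $\boldsymbol\xi_0$ be $\mathbf A_m$ times the sum of the initial writes among them. Let $\boldsymbol\xi_1,\boldsymbol\xi_2,\dots$ be $\mathbf A_m$ times the individual repairs, of which there are at most $K\tau$.

After its write at time $t_0$, the margins of $m$ are at least $\kappa_{m,t_0}-O(d^{-2})$. Also $\kappa_{m,t}\le\kappa_{m,t_0}-g$. Allowing $\zeta g$ for rounding errors, we obtain, entrywise,
$$\mathbf b_{m,t}\le\big(-(1-2\zeta)g\mathbf 1-\boldsymbol\xi_0\big)_++\sum_{j\ge1}\Big(-\frac{\zeta g}{K\tau}\mathbf 1-\boldsymbol\xi_j\Big)_+ . \tag{A-5}$$

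The initial writes of other sources are independent of $\mathbf A_m$. A repair by another source is independent of the columns of $\mathbf A_m$ in its block, because these columns affect nothing until that repair has been made. So each $\boldsymbol\xi_j$, taken separately and conditioned on its write or sum of writes, is an isotropic Gaussian vector. Its variance is bounded by (A-4) for $j=0$ and by $P(u)$ for $j\ge1$.

Apply Lemma 1 to each term of (A-5). For $0<a\le1$ we have $D(ag^2,\sigma^2)\le D(g^2,\sigma^2/a)$, and the definition of $f(u)$ ensures $\sigma^2/a\le f(u)$ for every term. Therefore, w.h.p. for all $u$ and $t$,
$$\|\mathbf b_{m,t}\|^2\le4(K\tau+1)^2\,T_m\,D\big(g^2,f(u)\big). \tag{A-6}$$

*The inequalities.* By (A-3) and (A-6), the repairs of $m$ after $t_0$ have total squared norm at most $C_2\alpha_mD(g^2,f(u))$ for a constant $C_2$. Define $R(u)$ as this total divided by $C_2\alpha_m$. Then $R$ is nonincreasing in time and satisfies (A-2). Moreover,
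$$P(u)=C_2\sum_{m'\in\mathcal B(u)}\alpha_{m'}R(m',0)+C_2\sum_{m'\in\mathcal H(u)}\alpha_{m'}R(u[m']).$$
Take $C_0\ge4C_1C_2$. Since $R\le f$, the maximum $F$ of $f$ satisfies $F\le2+C_1C_2F\sum_m\alpha_m\le2+F/2$. Hence $F\le4$, and (A-1) follows.

*Success.* For $m\ne n$, take $u=u^*[m]=(m,t_0)$, so that $t_0<\tau$. The reader knows every write known at $u$. The proof of (A-6) thus applies to the deficit of the reader's output below the level $\kappa_{m,t_0+1}>0$. This deficit vanishes when $g(u)^2\ge2f(u)\ln d$. If the reader is a source, its own last repair makes its margins positive. ∎

### A.2 Two Lemmas on Subspaces

The converse measures the knowledge at a view by the distance from the final memory to a low-dimensional subspace computable from that view. For a unit vector $\mathbf x$, write $\mu_m=\|\mathbf A_m\mathbf x\|_1/T_m$. The first lemma corresponds to the first sum in (2).

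**Lemma 2.** *Let $I$ be a nonempty set of sources. Let $V$ be a subspace of dimension at most $d^{1-\Omega(1)}$, independent of $(\mathbf A_m)_{m\in I}$. W.h.p., every unit $\mathbf x$ with $\mathbf A_m\mathbf x>0$ for all $m\in I$ satisfies, with $\gamma=\operatorname{dist}(\mathbf x,V)$,*
$$\max_{m\in I}\alpha_m\le146\gamma^2,\qquad \sum_{m\in I}\alpha_m\mu_m^2\le(1+o(1))\gamma^2 .$$

*Proof.* For a fixed unit $\mathbf z$, the norm of the negative part $(\mathbf A_m\mathbf z)_-$ has mean at least $\sqrt{T_m/(2\pi)}$. It therefore exceeds $0.29\sqrt{T_m}$ except with probability $e^{-T_m/200}$. A union bound over a net of the sphere of $V$ gives, w.h.p.,
$$\|(\mathbf A_m\mathbf z)_-\|\ge\|\mathbf z\|\sqrt{T_m}/4\quad\text{for all }\mathbf z\in V .$$
Let $\mathbf z$ be the projection of $\mathbf x$ onto $V$. Since $\mathbf A_m\mathbf x>0$, the left side is at most $\|\mathbf A_m(\mathbf x-\mathbf z)\|\le3\sqrt d\,\gamma$. Thus $(1-\gamma^2)\alpha_m\le144\gamma^2$. With $\alpha_m\le2$, this proves the first claim.

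The matrix $\mathbf M$ with rows $T_m^{-1/2}\mathbf 1^\top\mathbf A_m$, $m\in I$, is standard Gaussian, independent of $V$, and has at most $K$ rows. Its restriction to $V$ has norm at most $d^{1/2-\Omega(1)}$ w.h.p. Hence
$$\Big(d\sum_{m\in I}\alpha_m\mu_m^2\Big)^{1/2}=\|\mathbf M\mathbf x\|\le d^{1/2-\Omega(1)}+(1+o(1))\sqrt d\,\gamma .$$
The first claim and (1) give $\gamma\ge d^{-o(1)}$, so the first term is negligible. ∎

The next lemma corresponds to the second sum in (2). If a successful memory is close to a subspace chosen with limited information about a source, then that source can already locate the memory approximately.

**Lemma 3.** *Fix $b\in(0,1)$ and $\eta\in(0,1]$. Let $\mathbf A$ be a $T\times d$ standard Gaussian matrix, with $\alpha=T/d$ as in (1). Let $\Pi$ be a random variable with at most $2^s$ values, where $s\ge d$. Let $U$ be a random subspace of dimension at most $d^{1-b-\Omega(1)}$ that is independent of $\mathbf A$ given $\Pi$.*

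*There is a subspace $V$, determined by $(\mathbf A,\Pi)$ and of dimension at most $s\,d^{\,b-1+o(1)}$, for which the following holds w.h.p. For every unit $\mathbf x$ with $\mathbf A\mathbf x>0$, put*
$$\mu=\|\mathbf A\mathbf x\|_1/T,\qquad\gamma=\operatorname{dist}(\mathbf x,V),\qquad\rho=(1+\eta)\mu^2/(2\gamma^2).$$
*If $\gamma\ge1/\ln d$ and $\rho\le b\ln d$, then*
$$\operatorname{dist}(\mathbf x,U)^2\ge c\,\alpha\gamma^2e^{-\rho},$$
*where $c>0$ depends only on $\eta$.*

*Proof.* Choose $\zeta\in(0,1/5]$ with $(1-2\zeta)^{-2}<1+\eta$. Let $\bar\Phi$ be the standard Gaussian tail, and put
$$\psi_k=\bar\Phi(k+2)\ge(2\pi)^{-1/2}e^{-(k+3)^2/2}.$$
For $y\ge0$, the integer $k(y)=\lceil y/(1-2\zeta)\rceil+1$ then satisfies
$$\psi_{k(y)}\ge c_1e^{-(1+\eta)y^2/2} \tag{A-7}$$
for a constant $c_1>0$. Call an integer $k\ge0$ *admissible* if $\psi_k\ge c_1d^{-b}$. There are $O(\sqrt{\ln d})$ of these. Put $Q=c_1d^{-b}T$.

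Call a vector $\mathbf z$ *atypical* for a subspace $V'$ if $\gamma'=\operatorname{dist}(\mathbf z,V')>0$ and, for some admissible $k$,
$$\|\mathbf A\mathbf z\|_1\le k\gamma'T\quad\text{and}\quad\#\{i:(\mathbf A\mathbf z)_i<-\gamma'\}<\psi_kT/2. \tag{A-8}$$

*Step 1: atypical vectors are rare.* Fix $\mathbf z$, $V'$ and $k$, and condition on the restriction of $\mathbf A$ to $V'$. Then $\mathbf A\mathbf z/\gamma'=\mathbf h+\mathbf g$, with $\mathbf h$ fixed and $\mathbf g$ standard Gaussian.

If $\|\mathbf h\|_1>(k+1)T$, the first condition in (A-8) forces $\langle\operatorname{sign}\mathbf h,\mathbf g\rangle<-T$. This has probability at most $e^{-T/2}$.

Otherwise, by convexity of $\bar\Phi$ on $[0,\infty)$, the count in (A-8) has mean at least $\sum_i\bar\Phi(|h_i|+1)\ge\psi_kT$. By the Chernoff bound, the second condition has probability at most $e^{-\psi_kT/8}$.

So $\mathbf z$ is atypical with conditional probability at most $\omega=O(\sqrt{\ln d})\,e^{-Q/8}$. Call $\mathbf z_1,\dots,\mathbf z_J$ a *chain* if each vector is atypical for the span of its predecessors. By successive conditioning, a fixed sequence is a chain with probability at most $\omega^J$.

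*Step 2: construction of $V$.* Assign to each subspace a $(1/d)$-net of its unit ball. For every value $\pi$ of $\Pi$, draw $M=d^2$ independent samples $U_1^\pi,\dots,U_M^\pi$ from the law of $U$ given $\Pi=\pi$. These samples are independent of $(\mathbf A,\Pi,U)$.

For each $\pi$, the nets of the samples contain $e^{o(Q)}$ points in total, by the bound on $\dim U$. Let $J=\lceil32s/Q\rceil$. The probability that, for some $\pi$, these points contain a chain of length $J$ is at most $2^se^{-QJ/16}\le e^{-s}$.

Start with $V_0=\{0\}$. Obtain $V_j$ from $V_{j-1}$ by repeatedly adjoining a point of the net of $U_j^\Pi$ that is atypical for the current span, until none remains. The adjoined points form a chain, so w.h.p. $\dim V_M<J$.

Each adjoined point raises the dimension, so $V_j\ne V_{j-1}$ for at most $d$ indices $j$. Draw $I$ uniformly from $\{1,\dots,M\}$ and set $V=V_{I-1}$. With probability at least $1-1/d$, the net of $U_I^\Pi$ contains no point atypical for $V$.

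Because $U$ is independent of $\mathbf A$ given $\Pi$, the tuples $(\mathbf A,\Pi,V,U_I^\Pi)$ and $(\mathbf A,\Pi,V,U)$ have the same law. Hence w.h.p. $\dim V<J$ and the net of $U$ contains no point atypical for $V$. By averaging, fix the samples and $I$ so that this still holds w.h.p. Replace $V$ by $\{0\}$ whenever $\dim V\ge J$. Now $V$ is a function of $(\mathbf A,\Pi)$ and has the claimed dimension.

*Step 3: the distance bound.* Choose $\mathbf z$ in the net of $U$ with $\Delta=\|\mathbf z-\mathbf x\|\le\operatorname{dist}(\mathbf x,U)+1/d$. Since $\alpha\gamma^2e^{-\rho}\ge d^{-b-o(1)}\gg d^{-2}$, it suffices to prove $\Delta^2=\Omega(\alpha\gamma^2e^{-\rho})$. This is immediate if $\Delta\ge\zeta\sqrt\alpha\,\gamma$.

Otherwise $\gamma'=\operatorname{dist}(\mathbf z,V)\ge(1-2\zeta)\gamma$. With $k=k(\mu/\gamma)$,
$$\|\mathbf A\mathbf z\|_1/T\le\mu+3\Delta/\sqrt\alpha\le\mu+3\zeta\gamma\le k\gamma' .$$
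By (A-7), $\psi_k\ge c_1e^{-\rho}$, so $k$ is admissible. As $\mathbf z$ is not atypical, at least $\psi_kT/2$ entries of $\mathbf A\mathbf z$ are below $-\gamma'$. All entries of $\mathbf A\mathbf x$ are positive, and so
$$9d\Delta^2\ge\|\mathbf A(\mathbf z-\mathbf x)\|^2\ge\tfrac12c_1e^{-\rho}\,T\,(1-2\zeta)^2\gamma^2. \qquad∎$$

### A.3 Constraints on an Arbitrary Protocol

**Proposition 2.** *Fix $\eta\in(0,1]$ and let $b=\delta/3$. There are constants $c,C_3>0$ such that the following holds for every protocol with $s\le d^{2-\delta}$. Outside an event of probability $o(1)$, success implies the existence of numbers $p_m\ge1$ and $\epsilon(u)\ge0$ with*
$$\epsilon(u^*)=0,\qquad\sum_m\alpha_mp_m\le C_3,\qquad\sum_{m\in\mathcal B(u)}\alpha_mp_m\le(1+\eta)\epsilon(u). \tag{A-9}$$
*For a view $u'$ of a source $m$, put $\rho(u')=(1+\eta)p_m/(2\epsilon(u'))\in(0,\infty]$. For every view $u$, every $m\in\mathcal H(u)$ and $u'=u[m]$,*
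$$\rho(u')\le b\ln d\quad\Longrightarrow\quad\epsilon(u)\ge c\,\alpha_m\,\epsilon(u')\,e^{-\rho(u')}. \tag{A-10}$$
*If (A-10) is required only for $u=u^*$, any $b<\delta$ is allowed.*

*Proof.* By averaging, fix the shared randomness, the values and the data of non-sources without decreasing the success probability. The protocol is then a deterministic function of the matrices $\mathbf A_m$. Let $\mathbf x$ be its output, normalized to unit length.

Consider a view $u$ and a source $m\in\mathcal H(u)$, with $u[m]=(m,t)$. Let $\Pi$ consist of the messages received by $m$ up to round $t$ and those sent by $m$ up to round $t+1$. It has three properties.

1. $\Pi$ is determined by the view $u[m]$.
2. The view $u$ is determined by $\Pi$ and the data of the other sources. Indeed, if a later message of $m$ could influence $u$, we would have $(m,t+1)\preceq u$.
3. Given $\Pi$, the matrix $\mathbf A_m$ is independent of the other data. Indeed, $\{\Pi=\pi\}$ is the intersection of two events. One says that $m$ sends the listed outgoing messages when given the listed incoming ones, and depends only on $\mathbf A_m$. The other says the same for the rest of the network, and depends only on the other data.

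We now construct a subspace $V(u)$ determined by each view $u$, in decreasing order of time. Initially $V(u^*)=\operatorname{span}(\mathbf x)$, and all other subspaces are $\{0\}$. When processing $u$, apply Lemma 3 for each $m\in\mathcal H(u)$, with $\mathbf A=\mathbf A_m$, $U=V(u)$, $s=d^{2-\delta}$ and the above $\Pi$. Add the resulting subspace to $V(u[m])$.

Properties 2 and 3 give the independence that the lemma needs. Property 1 shows that the added subspace is determined by $u[m]$. There are $O(1)$ applications, so all dimensions are at most $d^{1-\delta+b+o(1)}$. For $b=\delta/3$, this is within the dimension allowed by Lemma 3. If only $u^*$ is processed, the lemma is used only with $\dim U\le1$, and any $b<\delta$ works.

Put $\chi=\eta/(300K)$ and define
$$p_m=1+\mu_m^2/\chi,\qquad\epsilon(u)=\operatorname{dist}(\mathbf x,V(u))^2/\chi .$$
The subspace $V(u)$ is independent of the data of $\mathcal B(u)$. Lemma 2 therefore gives
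$$\sum_{m\in\mathcal B(u)}\alpha_mp_m\le\big(146K\chi+1+o(1)\big)\epsilon(u)\le(1+\eta)\epsilon(u).$$
The same lemma with $V=\{0\}$ gives $\sum_m\alpha_mp_m\le2/\chi$. This proves (A-9).

For (A-10), let $\gamma$ be the distance from $\mathbf x$ to the subspace added for the pair $(u,m)$. Then $\gamma^2\ge\chi\epsilon(u')$, so the exponent $\rho$ in Lemma 3 is at most $\rho(u')$. Since $p_m\ge1$, the hypothesis $\rho(u')\le b\ln d$ also gives $\gamma^2\ge\chi/(2\ln d)\ge(\ln d)^{-2}$. Lemma 3 now yields (A-10). ∎

### A.4 Capacity Region

*Part (a).* Let the powers $p_m$ and the cross-talk $e(\cdot)$ witness the feasibility of $C\boldsymbol\alpha$. Put $J=\tau+1$ and use equal gaps $\sqrt{p_m}/J$. Apply Proposition 1 with $\eta=1$, taking $C\ge(2+C_0)J^2$. Its hypotheses hold because $\sum_m\alpha_m\le\sum_m\alpha_mp_m\le1/C$.

We show by induction on time that $f(u)\le e(u)/J^2$. For $m\in\mathcal H(u)$, the induction hypothesis, (A-2) and homogeneity give $R(u[m])\le D(p_m,e(u[m]))$. Then (A-1) gives $f(u)\le(2+C_0)e(u)/C\le e(u)/J^2$.

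Finally, $e(u^*)=0$ means that $\mathcal B(u^*)=\emptyset$ and $p_m\ge2e(u^*[m])\ln d$ for every source $m\ne n$. The success condition of Proposition 1 follows.

*Part (b).* Take the numbers from Proposition 2 with $\eta=1$. It suffices to show that their existence makes $\boldsymbol\alpha/C$ feasible for a large constant $C$. Let $e(\cdot)$ solve (2) for the loads $\boldsymbol\alpha/C$ and these powers. We show by induction on time that $e(u)\le b\,\epsilon(u)/2$.

Let $m\in\mathcal H(u)$ and $u'=u[m]$, and suppose that $D(p_m,e(u'))\ne0$. Then
$$p_m<2e(u')\ln d\le b\,\epsilon(u')\ln d,$$
so $\rho(u')\le b\ln d$. The induction hypothesis also gives $D(p_m,e(u'))\le\epsilon(u')\exp(-\rho(u'))$. By (A-10), $\alpha_mD(p_m,e(u'))\le\epsilon(u)/c$. Together with (A-9),
$$e(u)\le(2+K/c)\,\epsilon(u)/C\le b\,\epsilon(u)/2$$
for $C$ large. Thus $e(u^*)=0$. Taking also $C\ge C_3$ gives (3). ∎

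## Appendix B. Proof of Theorem 3

We use Propositions 1 and 2 with an arbitrarily small $\eta$, and rescale $\eta$ at the end.

### B.1 Converse

In the claimed ranges, $\alpha\ge L_r^{-2}$. Take the numbers from Proposition 2. Since $\epsilon(u^*)=0$, (A-10) gives $\rho(u)>bL_1$ for every $u\in\mathcal U_1$.

Suppose that $1\le j<r$ and $\rho(u)=\Omega(L_j)$ for all $u\in\mathcal U_j$. Since every power is at most $C_3/\alpha$, we have $\epsilon(u)=O(1/(\alpha L_j))$ for these views.

Consider $u'=u[m]$. If $u'=u$ or $\rho(u')>b\ln d$, then $\rho(u')\ge L_{j+1}$. Otherwise, (A-10) and $\epsilon(u')\ge1/(2\rho(u'))$ give
$$\rho(u')\,e^{\rho(u')}=\Omega(\alpha^2L_j)=\Omega\big(L_j/L_{j+1}^4\big).$$
In all cases $\rho(u')\ge(1-o(1))L_{j+1}$.

Let $\rho_*=\min_m\rho(u_m^r)$. By this induction, $\rho_*\ge(1-o(1))L_r$ when $r\ge2$. When $r=1$, we used (A-10) only at $u^*$, so $\rho_*\ge bL_1$ for any $b<\delta$. If $s\le d^{1+o(1)}$, then $b$ can be taken arbitrarily close to $1$.

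Applying (A-9) at the views $u_m^r$ gives the entrywise inequality
$$2\rho_*\alpha\,\mathbf B\mathbf p\le(1+\eta)^2\,\mathbf p. \tag{B-1}$$
Since $\mathbf p$ is positive, the Collatz–Wielandt bound gives $2\rho_*\alpha\lambda\le(1+\eta)^2$. This proves the converse in (a).

For (b), apply (B-1) along a path of $q$ edges. Its first vertex $m$ satisfies $p_m=\Omega((\alpha L_r)^q)$. Since $\alpha p_m\le C_3$, we obtain $\alpha^{q+1}L_r^q=O(1)$.

### B.2 Achievability

Sources can add dummy associations, so it suffices to treat the largest stated load. Under the hypotheses of Proposition 1, we claim that DAM-WR succeeds w.h.p. if
$$g(u_m^j)^2\ge2(1+\eta)L_j\,f(u_m^j)\quad\text{for all sources }m \tag{B-2}$$
holds for $j=r$.

Suppose that (B-2) holds for some $2\le j\le r$. By (A-2),
$$R(u_m^j)\le4\exp(-(1+\eta)L_j)=o(1/L_{j-1}).$$
The view $u_m^{j-1}$ is blind to no source, and $u_m^{j-1}[m']$ is no earlier than $u_{m'}^j$. Monotonicity of $R$ and (A-1) give $f(u_m^{j-1})=o(1/L_{j-1})$. The gaps are bounded below, so (B-2) holds for $j-1$. For $j=1$, it implies the success condition of Proposition 1. This proves the claim.

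It remains to choose the powers and gaps. Write $\ell=L_{r+1}$.

*Part (a).* Let $\lambda'=(1+\eta)\lambda$, and take
$$\alpha=\frac{(1-\eta)^5}{2\lambda'L_r},\qquad\mathbf p=\ell\sum_{i\ge0}(\mathbf B/\lambda')^i\,\mathbf 1 .$$
Then $\mathbf B\mathbf p\le\lambda'\mathbf p$, every $p_m$ is $\Theta(\ell)$, and $\sum_m\alpha p_m=o(1)$. Give the view $u_m^r$ the gap $(1-\eta)\sqrt{p_m}$, and each other view of $m$ the gap $\eta\sqrt{p_m}/\tau$. By (A-1),
$$f(u_m^r)\le(1+\eta)\alpha\lambda'p_m+O(\alpha)=(1+\eta+o(1))\frac{(1-\eta)^5p_m}{2L_r}.$$
This implies (B-2) for $j=r$, because $(1+\eta)^2(1-\eta)^3<1$.

*Part (b).* Let $h(m)$ be the number of edges on a longest path starting at $m$. Use equal gaps $\sqrt{p_m}/J$, where $J=\tau+1$. For a large constant $\Gamma$, take
$$\alpha^{q+1}=\frac{c}{L_r^q\,\ell},\qquad Y=\Gamma\alpha L_r,\qquad p_m=\Gamma\ell\,Y^{h(m)} .$$
Then $Y=L_r^{1/(q+1)-o(1)}\gg\ell$. Also $\sum_m\alpha p_m\le K\Gamma^{q+1}c\le1$ for small $c$.

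If $m$ is not a sink, every $m'\in\mathcal B(u_m^r)$ satisfies $1\le p_{m'}\le p_m/Y$. By (A-1) and $R\le4$,
$$f(u_m^r)\le K(2+4C_0)\frac{\alpha p_m}{Y}=K(2+4C_0)\frac{p_m}{\Gamma L_r}.$$
This gives (B-2) at $u_m^r$ for large $\Gamma$.

If $m$ is a sink, then $\mathcal B(u_m^r)=\emptyset$. Every other source $m'$ has $p_{m'}\ge8J^2\ell$, so (A-2) gives $R\le4\exp(-\ell)=4/L_r$ at all of its views. Hence $f(u_m^r)=O(\alpha/L_r)=o(1/L_r)$, and (B-2) holds at $u_m^r$ as well.

If there is only one sink, take instead $\alpha^{q+1}=c/L_r^q$ and $p_m=Y^{h(m)}$. Every source other than the sink still has power at least $Y\ge8J^2\ell$, so both cases go through unchanged. ∎
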